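# Why distinguishability falls as fast as log-loss

Claude

*Autonomous unpublished manuscript*

## Abstract

This work asks how quickly the samples of a maximum-likelihood language model become indistinguishable from real text as the model grows. The known links between the two criteria, from Pinsker's inequality to boosting reductions, lose a square root: a remaining log-loss of $\Delta$ bounds the advantage of a whole-sequence distinguisher by about $\sqrt\Delta$. We show that the square root disappears for loss minimizers facing smaller distinguishers. If the best networks with $s$ gates have reducible loss $O(s^{-\gamma})$, with $\gamma<1$, then the size-penalized maximum-likelihood model has distinguishability $O(s^{-\gamma})$ against all networks of size up to $s^{1-\gamma}$, ignoring factors polynomial in the sequence length. Earlier arguments give $s^{-\gamma/2}$. We determine the worst-case exponent for every distinguisher size up to $s$, and give a linear bound that assumes no scaling law. The proof turns a whole-sequence distinguisher into next-token distinguishers using rollouts from a ladder of smaller models.

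## 1 Introduction

Suppose one fits larger and larger language models to a distribution $p$ by Maximum Likelihood Estimation (MLE). The log-loss falls, and in practice it approaches its floor roughly as a power of the model size [4, 5]. One would like to know how quickly the generated text comes to look real.

Generative Adversarial Networks (GANs) measure realism by the advantage of a distinguisher. Alvarez-Melis, Garg and Kalai [1] showed that a distinguisher with advantage $\alpha$ can be folded into a model to lower its log-loss by $\alpha^2/2$. They concluded that one might as well train a larger model by MLE. We ask how much larger it has to be.

For next-token distinguishers the answer is favorable, because folding one in only adds gates. A whole-sequence distinguisher is more expensive. Folding it into an autoregressive model requires simulating that model's own continuations, which multiplies its size. The argument then bounds $\alpha$ by the square root of the loss that a much larger model could remove. Under a power law, this suggests that realism improves with half the exponent of the loss.

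### 1.1 Likelihood and distinguishability: at what exchange rate?

We show that against small distinguishers there is no such halving.

A data point consists of a prompt $\omega$ from a finite set and a document of $N$ bits. The prompt may be trivial, and larger vocabularies can be spelled in binary. The distribution $p$ is arbitrary; for instance, it may be the empirical distribution of a corpus. The document is cut into $N/k$ consecutive *windows* of $k$ bits.

Let $x\in\{0,1\}^k$ be a uniformly chosen window. Its *context* consists of the prompt, the window's position and the preceding text. The context is always drawn from the data, and we omit it from the notation. Thus $q(x)$ is the probability that a model $q$ gives to $x$ in its context. We write $\mathrm E_p$ when the window is real and $\mathrm E_q$ when $q$ writes it. The log-loss of $q$ and the advantage of $f$ are

$$L(q)=-\mathrm E_p[\log q(x)],\qquad \alpha(f)=\mathrm E_q[f]-\mathrm E_p[f].$$

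The case $k=N$ is the usual GAN game, and $k=1$ is the next-token game of [1].

A *network* is an acyclic circuit over the reals with fan-in two. Its gates include constants, the four arithmetic operations and comparison. Any further fixed set of gates may be allowed, such as exponentials or lookups into the prompt. Its size $|\cdot|$ counts all gates, including the $N$ inputs. We use two kinds of networks.

- A *model* outputs, for each position, a probability in $(0,1)$ for the bit at that position. No path leads to this output from that bit or from later bits.
- A *window function* has one output per window, with no path to it from later windows. A *distinguisher* is a window function with values in $[0,1]$.

Let $d_t(q)$ be the supremum of $\alpha(f)$ over distinguishers of size at most $t$, where $t\ge 2N$ throughout. Let $L^*(s)$ be the infimum of the loss over models of size at most $s$.

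**A linear bound for every distribution.** Fix $\epsilon>0$. There is a $P=O(N^3/\epsilon^3)$ such that, whenever $S\ge Pt$, the MLE at most sizes between $S$ and $2S$ satisfies

$$d_t(q)=O\big(L^*(S/P)-L^*(SP)+\epsilon\big).$$

This is Theorem 2. Distinguishability is bounded by the drop in loss across a polynomial range of sizes, with no square root. The best loss need not be anywhere near the entropy of $p$.

**The exponent under a scaling law.** Suppose that, for some $0<\gamma<1$,

$$L_\infty\le L^*(u)\le L_\infty+Au^{-\gamma}\qquad\text{for all }u\ge t.\tag{1}$$

Theorem 3 shows that the size-penalized MLE at scale $s$, and the plain MLE at most sizes near $s$, satisfy

$$d_t(q)=O\left(\frac{A}{1-\gamma}\Big(\frac{Nk}{s}\Big)^{\gamma}+\sqrt{\frac{ANk\,t}{s^{1+\gamma}}}\right).\tag{2}$$

For $t=s^\tau$ and $N=s^{o(1)}$, the exponent is $\min\{\gamma,(1+\gamma-\tau)/2\}$. It equals $\gamma$ for $\tau\le1-\gamma$ and exceeds $\gamma/2$ for every $\tau<1$. Two examples with lookup gates show that this exponent is optimal.

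**Contributions.** The main contributions are:

- a reduction from whole-sequence to next-token distinguishability that never simulates the model under test, and whose error is linear in the remaining loss,
- a multilevel form of the reduction, showing that MLE transfers the scaling exponent of the loss to distinguishability, and
- matching lower bounds on the exponent for every distinguisher size up to that of the model.

**Organization.** Section 2 reviews related work, and Section 3 gives the two examples. Section 4 derives two consequences of having low loss. Section 5 gives the reduction with one smaller model. Section 6 extends it to a ladder of models and proves the theorems. Section 7 discusses their scope.

## 2 Related Work

**Boosting likelihood with distinguishers.** Our starting point is [1], whose Lemmas 1 and 3 give quadratic gains in loss from whole-sequence and next-token distinguishers. Lemma 5 below is a variance-sensitive form of the latter. Cao and Vempala [2] show that minimizing next-token loss fools next-$k$-token distinguishers. They use recurrent networks of polynomial size whose running time may be exponential, and their relation is also quadratic: advantage $\alpha$ yields a per-token gain of $\alpha^2/4k$. We charge for every operation and obtain a linear relation, in terms of the loss of both smaller and larger models. Braverman et al. [6] use reweighting to correct the entropy of generated text.

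**Loss minimization over large networks.** Błasiok et al. [3] prove that, at most sizes, loss-minimizing networks for binary prediction are multicalibrated with respect to smaller networks. We borrow their devices of discarding unlucky sizes and of penalizing size. Their bound corresponds to the second term of (2) with $k=1$. In that setting the model's own outputs are never fed back to it, so the difficulty addressed here does not arise.

**Relating objectives via divergences.** Analyses of log-loss in imitation learning [7, 8] control the Hellinger distance to $p$. For general bounded tests this gives the square-root rate, as Pinsker's inequality does. Autoregressive models also face computational limits on what they can sample [9, 10], which is why Theorem 2 does not compare the loss with the entropy.

**Second-order bias.** Suitable nonparametric estimators recover smooth functionals faster than they recover the density [11, 12]. That phenomenon concerns sampling error in smoothness classes. Ours concerns limited computation, where the correction needed for a functional is itself too expensive to lie in the model class. Our tools have well-known sources. Converting a global test into next-token tests is Yao's hybrid argument [13]. Weighting a value estimate by a likelihood ratio, so that two errors multiply, is the idea behind doubly robust estimation [14, 15]. Telescoping across approximations of increasing cost is multilevel Monte Carlo [16]. To our knowledge, they have not previously been used to relate distinguishability to the scaling of the loss.

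## 3 Illustration: a needle and a parity

Each term of (2) has a simple cause. In both examples the prompt is a table, and a lookup gate returns the entry at a given address. We let $L_\infty$ be the entropy of the document given the prompt. Throughout, $C$ denotes a sufficiently large absolute constant.

The first cause is that some prompts are too hard for a model of the given size.

**Observation 1.** *For every $\gamma\in(0,1)$ and $k=N$, there is a distribution satisfying (1) with $t=CN$ and $A=O_\gamma(1)$ such that every model of size at most $s\le2^N/5$ has $d_t(q)\ge\frac12(10s)^{-\gamma}$.*

*Proof.* Draw $I\in\{0,\dots,N\}$ with $\Pr[I\ge i]=2^{-\gamma i}$ for $0\le i\le N$. Group the $N$-bit strings by their first $N-I$ bits, and independently mark one uniformly random string in each group. The prompt is the table of marks, and the document is a uniformly random marked string.

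Consider the model that writes $N-i$ uniform bits and then completes them to a uniformly random marked string, if there is one. It computes its last $i$ conditionals by counting marks, using $O(N+2^i)$ gates in total. Adding an arbitrarily small constant to each count keeps its probabilities positive. As that constant tends to zero, its excess loss tends to

$$\mathrm E[(I-i)_+]\log2\le \frac{2^{-\gamma i}}{2^\gamma-1},$$

and this limit is zero for $i=N$. Taking the largest affordable $i$ gives (1).

A model of size $s$ generates a document in one pass through its gates, so it makes at most $s$ lookups. Count its output as one more lookup. Suppose $2^I\ge5s$. Until a mark is found, each lookup finds one with probability at most $1/(2^I-s)\le1/(4s)$. The output is therefore marked with probability at most $1/2$. Finally, $\Pr[2^I\ge5s]\ge(10s)^{-\gamma}$, and the test "$x$ is unmarked" has size $O(N)$ and never accepts real data. ∎

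With $N=O(\log s)$, this matches the first term of (2) up to logarithmic factors. It applies to every way of training the model, including adversarial training.

The second cause is that some patterns are not worth their cost in gates.

**Observation 2.** *Let $A\le1$, $\gamma\in(0,1)$, $2\le t\le s$ and $\kappa=As^{-1-\gamma}$. There is a distribution with $N=k=1$ satisfying (1) such that every model minimizing $L(q)+\kappa|q|$ to within $\kappa t$ has $d_{Ct}(q)=\Omega(\sqrt{\kappa t})$.*

*Proof.* The prompt consists of $3t$ uniform bits. The document equals their parity with probability $(1+\theta)/2$, where $\theta^2=\kappa t/C$. A model of size $Ct$ attains $L_\infty$. The uniform model has size 2 and excess loss at most $\theta^2\le A(Ct)^{-\gamma}$. So (1) holds.

Comparison with the uniform model gives $\kappa|q|\le\theta^2+2\kappa+\kappa t<3\kappa t$. Hence $q$ reads fewer than $3t$ prompt bits, and its output is independent of their parity. The test "$x$ differs from the parity" has advantage $\theta/2$. ∎

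At $t=s$ this gives $s^{-\gamma/2}$, so the square root is correct for distinguishers as large as the model. The example also shows that low loss alone cannot give a linear bound: the uniform model has excess loss at most $\theta^2$ and advantage $\theta/2$. We will have to use the fact that the MLE cannot be cheaply improved.

## 4 Consequences of low loss

For a prefix $y$ of a window, write $q(y)$ for its probability and $q(x\mid y)$ for the probability of its completion $x$. All prefix probabilities along a document can be computed with $O(N)$ additional gates. In particular, the window-by-window mixture $(q+r)/2$ of two models is a model of size $O(|q|+|r|)$.

A *rollout* of $r$ from $y$ is a completion drawn from $r(\cdot\mid y)$. Its randomness, or *seed*, is a list of uniform thresholds. For a fixed seed, it is computed by one copy of $r$ and $O(N)$ further gates. Each output is compared with its threshold, and the resulting bit is wired to the corresponding input. This creates no cycle. Inputs in later windows are set to zero.

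**Lemma 1.** *Let $\mu$ be a model and $a$ a window function with values in $[1/2,3/2]$, both of size at most $u$. For every $\epsilon\in(0,1]$ there is a model $\mu'$ of size $O(Nku/\epsilon)$ with*

$$L(\mu')\le L(\mu)-\mathrm E_p[\log a]+\log\mathrm E_\mu[a]+\epsilon.$$

The model $\mu'$ approximates the reweighted distribution proportional to $\mu a$. The proof is in Appendix A.

From here through Lemma 6, fix $s$ and $\epsilon\in(0,1]$, and assume that

$$\text{no model of size at most }CN^3s/\epsilon\text{ has loss below }\ell.\tag{3}$$

For $\Delta\ge\epsilon$, call a model *$\Delta$-good* if it has size at most $s$ and loss at most $\ell+\Delta$. Define

$$H(q,r)=\mathrm E_{\rm context}\sum_x\Big(\sqrt{q(x)}-\sqrt{r(x)}\Big)^2 .$$

This is a squared Hellinger distance. Its square root obeys the triangle inequality, and it does not increase when $x$ is replaced by a prefix or by the indicator of an event.

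**Lemma 2.** *Let $q$ and $r$ be $\Delta$-good.*

*(i) Every window function $h$ of size $O(Ns)$ with values in $[-1,1]$ satisfies*
$$\mathrm E_p[h]-\mathrm E_q[h]\le\tfrac13\mathrm E_q[h^2]+6\Delta.$$

*(ii) $H(q,r)\le8\Delta$.*

The constant in (3) is chosen large enough for the two uses of (i) below.

*Proof.* For (i), apply Lemma 1 to $\mu=q$ and $a=1+h/3+h^2/9$. Then $a\in[7/9,13/9]$ and $a\ge e^{h/3}$. By (3) and $\log z\le z-1$,

$$\ell\le\ell+\Delta-\tfrac13\mathrm E_p[h]+\tfrac13\mathrm E_q[h]+\tfrac19\mathrm E_q[h^2]+\epsilon .$$

Rearrange and use $\epsilon\le\Delta$.

For (ii), take $\mu=(q+r)/2$, $D=(q-r)/(q+r)$ and $a=1-D^2/2$. Then $\mu a\ge\mu\sqrt{1-D^2}=\sqrt{qr}$. Lemma 1 and (3) give

$$\ell\le\tfrac12\big(L(q)+L(r)\big)-\tfrac12\mathrm E_\mu[D^2]+\epsilon,$$

so $\mathrm E_\mu[D^2]\le4\Delta$. Since $(\sqrt q-\sqrt r)^2\le(q-r)^2/(q+r)$, we have $H(q,r)\le2\mathrm E_\mu[D^2]$. ∎

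Part (i) with a general distinguisher yields only a square-root bound. It yields a linear bound when $\mathrm E_q[h^2]=O(\Delta)$. The next section splits a distinguisher into a part of this kind and a part that next-token training controls.

## 5 Reduction using one smaller model

Fix the model $q$ under test and a distinguisher $f$ of size at most $s$, and put $g=1-f$. For a function $G$ of the context and a window prefix, define its *total next-token advantage*

$$B(G)=\sum_{j=1}^k\mathrm E_p\Big[G(x_{\le j})-\mathrm E_{v\sim q(\cdot\mid x_{<j})}\,G(x_{<j}v)\Big].$$

Up to sign and normalization, this is the generalized advantage of [1]. It is linear in $G$. The hybrid argument takes $G(y)=\mathrm E_q[g\mid y]$, but this function costs more than $q$ itself. We substitute another model $r$, which will be much smaller, and correct for the substitution.

Call a prefix $y$ *alive* if $r(y')\le2q(y')$ for every prefix $y'$ of $y$, including $y$. Define

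$$w_r(y)=\frac{r(y)}{q(y)}\,\mathbf 1[y\text{ is alive}]\in[0,2],\qquad G_r(y)=w_r(y)\,\mathrm E_r[g\mid y].$$

The weight $w_r$ uses only the probabilities that $q$ already computes along the given text. Let $\mathcal D$ be the event that the full window is not alive.

**Lemma 3.** *We have $\Pr_r[\mathcal D]\le12H(q,r)$. For every $j\le k$, we have $\mathrm E_q[(1-w_r(x_{\le j}))^2]\le12H(q,r)$.*

*Proof.* Write $H=H(q,r)$. Partitioning $\mathcal D$ by the first prefix at which $r>2q$ gives $\Pr_r[\mathcal D]\ge2\Pr_q[\mathcal D]$. Hence

$$H\ge\Big(\sqrt{\Pr\nolimits_r[\mathcal D]}-\sqrt{\Pr\nolimits_q[\mathcal D]}\Big)^2\ge(1-2^{-1/2})^2\Pr\nolimits_r[\mathcal D]\ge\tfrac1{12}\Pr\nolimits_r[\mathcal D].$$

In the second claim, prefixes that are not alive contribute at most $\Pr_q[\mathcal D]\le6H$. On an alive prefix,

$$q(1-r/q)^2=(\sqrt q-\sqrt r)^2\big(1+\sqrt{r/q}\big)^2\le6(\sqrt q-\sqrt r)^2,$$

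so these contribute at most another $6H$. ∎

**Lemma 4.** *If $q$ and $r$ are $\Delta$-good, then $\alpha(f)\le B(G_r)+134\Delta$.*

*Proof.* We first check that

$$\mathrm E_{v\sim q(\cdot\mid y)}\,G_r(yv)\le G_r(y).\tag{4}$$

If $y$ is not alive, both sides vanish. Otherwise the left side is at most

$$\sum_v q(v\mid y)\,\frac{r(y)\,r(v\mid y)}{q(y)\,q(v\mid y)}\,\mathrm E_r[g\mid yv]=G_r(y).$$

Substituting (4) into the definition of $B$ and telescoping gives

$$B(G_r)\ge\mathrm E_p[w_rg]-\mathrm E_r[g].$$

Also $\mathrm E_q[w_rg]=\mathrm E_r[g\,\mathbf 1_{\mathcal D^c}]\ge\mathrm E_r[g]-\Pr_r[\mathcal D]$. Put $h=(1-w_r)g$, a window function of size $O(s)$ with values in $[-1,1]$. Then

$$\begin{aligned}
\alpha(f)=\mathrm E_p[g]-\mathrm E_q[g]
&=\big(\mathrm E_p[w_rg]-\mathrm E_q[w_rg]\big)+\big(\mathrm E_p[h]-\mathrm E_q[h]\big)\\
&\le B(G_r)+\Pr\nolimits_r[\mathcal D]+\tfrac13\mathrm E_q[h^2]+6\Delta,
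\end{aligned}$$

by Lemma 2(i). By Lemmas 3 and 2(ii), both $\Pr_r[\mathcal D]$ and $\mathrm E_q[h^2]$ are at most $96\Delta$. ∎

This is where the square root disappears. Replacing $q$ by $r$ leaves a residual $h$ of norm $O(\sqrt\Delta)$, and the error of $q$ on that residual is smaller by another factor $\sqrt\Delta$.

## 6 Efficient reduction across model sizes

It remains to bound $B(G_r)$. Let $\Gamma(b)\ge0$ be the supremum of the decrease in loss obtainable by adding at most $b$ gates to $q$. The outputs may be moved to the new gates.

A *random next-token test of cost $b\ge N$* is a function $U$ of the context, a window prefix and an independent seed, with $|U|\le4$. For each fixed seed, the values $U(x_{<j}0)$ and $U(x_{<j}1)$ at all positions of the document must be computable by adding $b$ gates to $q$, using only earlier bits. Put

$$\bar U(y)=\mathrm E_{v\sim q(\cdot\mid y)}U(yv),\qquad Z_j=U(x_{\le j})-\bar U(x_{<j}),\qquad\sigma^2(U)=\sum_{j=1}^k\mathrm E_{\rm seed}\mathrm E_p[Z_j^2].$$

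**Lemma 5.** *If $U$ has cost $b$, then with $\Gamma=\Gamma(Cb)$,*

$$B(\mathrm E_{\rm seed}U)\le2\sigma(U)\sqrt\Gamma+32\Gamma .$$

*Proof.* Fix a seed and $0<\eta\le1/16$, and set

$$q'(v\mid y)=q(v\mid y)\big(1+\eta(U(yv)-\bar U(y))\big).$$

These probabilities are positive and sum to one, and $q'$ adds $O(b)$ gates to $q$. Since $|\eta Z_j|\le1/2$,

$$\Gamma\ge L(q)-L(q')=\sum_j\mathrm E_p[\log(1+\eta Z_j)]\ge\eta B(U)-\eta^2\sum_j\mathrm E_p[Z_j^2].$$

Averaging over seeds gives $B(\mathrm E_{\rm seed}U)\le\Gamma/\eta+\eta\sigma^2$. Take $\eta=\min\{1/16,\sqrt\Gamma/\sigma\}$, or let $\eta\to0$ if $\Gamma=0$. ∎

A single rollout gives an unbiased test for $G_r$, with cost $O(N(|r|+|f|))$ and $\sigma^2=O(k)$. This creates a tension. Lemma 4 wants an accurate $r$, while Lemma 5 wants a cheap one. We resolve it by moving from cheap models to accurate ones in steps. The later steps cost more, but they have small variance.

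**Lemma 6.** *Let $q,r,r'$ be $\Delta$-good, and let $r,r',f$ have size at most $u\le s$. There is a random next-token test $U$ of cost $O(Nu)$ with*

$$\mathrm E_{\rm seed}U=G_r-G_{r'},\qquad\sigma^2(U)=O(k\Delta).$$

*Proof.* Given $y$, choose $r$ or $r'$ by a fair coin in the seed, and let $\tilde x$ be a rollout of that model from $y$. Set

$$D=\frac{r(\tilde x\mid y)-r'(\tilde x\mid y)}{r(\tilde x\mid y)+r'(\tilde x\mid y)},\qquad U(y)=g(\tilde x)\big[w_r(y)(1+D)-w_{r'}(y)(1-D)\big].$$

The factors $1+D$ and $1-D$ are the densities of $r(\cdot\mid y)$ and $r'(\cdot\mid y)$ relative to their equal mixture. So $U$ has the stated mean, and $|U|\le4$. Each of the $2N$ required values takes $O(1)$ copies of $r$, $r'$ and $f$. The weights use the existing outputs of $q$. The cost is therefore $O(Nu)$.

We first bound the second moment under $q$. Let $H_y$ denote the squared Hellinger distance between completions of $y$ in the given context. We have

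$$U(y)^2\le2\big(w_r(y)-w_{r'}(y)\big)^2+32D^2\tag{5}$$

and

$$\mathrm E_{\rm seed}[D^2]=\frac12\sum_{\tilde x}\frac{\big(r(\tilde x\mid y)-r'(\tilde x\mid y)\big)^2}{r(\tilde x\mid y)+r'(\tilde x\mid y)}\le H_y(r,r')\le2H_y(q,r)+2H_y(q,r').$$

Fix $j$, and let $\tilde r$ write $j$ bits from $q$ and the rest from $r$. Then $H(\tilde r,r)$ is the squared Hellinger distance between the length-$j$ prefixes of $q$ and $r$, so it is at most $H(q,r)$. Hence

$$\mathrm E_q\big[H_{x_{\le j}}(q,r)\big]=H(q,\tilde r)\le2H(q,r)+2H(r,\tilde r)\le4H(q,r),$$

and likewise for $r'$. Lemma 3 bounds the expectation of the first term of (5) by $O(H(q,r)+H(q,r'))$. By Lemma 2(ii), we conclude that

$$\mathrm E_{\rm seed}\mathrm E_q[Z_j^2]\le\mathrm E_{\rm seed}\mathrm E_q[U(x_{\le j})^2]=O(\Delta).$$

The inequality holds because, under $q$, the variable $Z_j$ is $U(x_{\le j})$ minus its conditional mean.

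Finally we pass from $q$ to $p$. For a fixed seed, $h=\frac1{64k}\sum_jZ_j^2$ is a window function of size $O(Ns)$ with values in $[0,1]$. Lemma 2(i) gives $\mathrm E_p[h]\le\frac43\mathrm E_q[h]+6\Delta$. Average over seeds and multiply by $64k$. ∎

We can now bound distinguishability in terms of the whole scaling curve.

**Theorem 1.** *Assume (3). Let $t\le s_0\le\dots\le s_n\le s$ and $\Delta_0\ge\dots\ge\Delta_n\ge\epsilon$. Suppose that for each $i$ some model $r_i$ of size at most $s_i$ has loss at most $\ell+\Delta_i$. Let $q$ have size at most $s$ and loss at most $\ell+\Delta_n$, and put $\Gamma_i=\Gamma(CNs_i)$. Then*

$$d_t(q)=O\Big(\Delta_n+\sqrt{k\Gamma_0}+\sum_{i=1}^n\sqrt{k\Delta_{i-1}\Gamma_i}+\sum_{i=0}^n\Gamma_i\Big).$$

*Proof.* Let $f$ have size at most $t$. By Lemma 4 and the linearity of $B$,

$$\alpha(f)\le134\Delta_n+B(G_{r_0})+\sum_{i=1}^nB(G_{r_i}-G_{r_{i-1}}).$$

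For $B(G_{r_0})$, apply Lemma 5 to $U(y)=w_{r_0}(y)g(\tilde x)$, where $\tilde x$ is a rollout of $r_0$ from $y$. This test has mean $G_{r_0}$, cost $O(Ns_0)$ and $\sigma^2\le4k$. For the $i$th summand, the models $q,r_i,r_{i-1}$ are all $\Delta_{i-1}$-good. Apply Lemma 6 with $u=s_i$, and then Lemma 5. ∎

With a single smaller model, this gives a result for every distribution.

**Theorem 2.** *Let $\epsilon\in(0,1)$ and $P=C'N^3/\epsilon^3$, for a sufficiently large absolute constant $C'$. Let $S\ge Pt$ be an integer. For all but an $\epsilon$ fraction of the integers $s\in(S,2S]$, every model $q$ of size at most $s$ with $L(q)\le L^*(s)+\epsilon^2/k$ satisfies*

$$d_t(q)=O\big(L^*(S/P)-L^*(SP)+\epsilon\big).$$

*Proof.* Put $s_0=S/P$ and $b=\lceil CNs_0\rceil$. The function $L^*$ is nonnegative and nonincreasing, and $L^*(S)\le k$ by the uniform model. Hence

$$\sum_{s=S+1}^{2S}\big(L^*(s)-L^*(s+b)\big)\le bk .$$

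At most $bk^2/\epsilon^2\le\epsilon S$ terms exceed $\epsilon^2/k$. For every other $s$, the model $q$ has $\Gamma(b)\le2\epsilon^2/k$.

Assumption (3) holds with $\ell=L^*(SP)$. Apply Theorem 1 with $n=0$ and $\Delta_0=L^*(S/P)-\ell+\epsilon$. ∎

The drops of $L^*$ over disjoint ranges sum to at most $k$. So Theorem 2 reaches advantage $O(\epsilon)$ within $O(k/\epsilon)$ polynomial enlargements of the model, where a square-root bound needs $O(k/\epsilon^2)$.

Under a power law, the dependence of $P$ on $\epsilon$ would cost part of the exponent. The full ladder avoids this.

**Theorem 3.** *Assume (1). Let $s\ge Nkt$ be an integer and put $\kappa=As^{-1-\gamma}$.*

*(a) Every model that minimizes $L(q)+\kappa|q|$ to within $\kappa t$ has size at most $3s$ and satisfies (2).*

*(b) Let $\delta\in(0,1)$. For all but a $\delta$ fraction of the integers $s'\in(s,2s]$, every model of size at most $s'$ with $L(q)\le L^*(s')+\kappa t$ satisfies (2) with the right side multiplied by $1/\delta$.*

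*Proof.* For (a), comparison with models of size $s$ gives

$$L(q)+\kappa|q|\le L_\infty+3As^{-\gamma}.$$

Thus $|q|\le3s$ and $L(q)\le L_\infty+3As^{-\gamma}$. Near-optimality also gives $\Gamma(b)\le\kappa b+\kappa t$ for all $b$.

Let $s_i=2^it$, and let $n$ be the largest index with $s_n\le s/(Nk)$. Put $\ell=L_\infty$, $\Delta_i=3As_i^{-\gamma}$ and $\epsilon=\min\{1,\Delta_n\}$. By (1), Theorem 1 applies with size bound $3s$, and $\Gamma_i=O(\kappa Ns_i)$. Three of its terms are immediate:

$$\Delta_n\le6A(Nk/s)^\gamma,\qquad\sqrt{k\Gamma_0}=O\big(\sqrt{\kappa Nkt}\big),\qquad\sum_i\Gamma_i=O(As^{-\gamma}).$$

The remaining sum is geometric, and since $\gamma<1$ it is controlled by its last term:

$$\sum_{i=1}^n\sqrt{k\Delta_{i-1}\Gamma_i}=O\Big(\sqrt{A\kappa Nk}\,\sum_{i=1}^ns_i^{(1-\gamma)/2}\Big)=O\Big(\frac{A\,(Nk)^{\gamma/2}}{(1-\gamma)\,s^{\gamma}}\Big).$$

Together these give (2).

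For (b), call $s'$ *bad* if $L^*(s')-L^*(s'+b)>\kappa b/\delta$ for some integer $b\ge1$. Take the smallest bad size in $(s,2s]$, cover it by its interval $[s',s'+b)$, and repeat with the smallest bad size not yet covered. These intervals are disjoint, and $L^*$ drops by at most $As^{-\gamma}=\kappa s$ over all of them. Their total length is therefore at most $\delta s$.

For every size that is not bad, $\Gamma(b)\le\kappa b/\delta+\kappa t$ and $L(q)\le L_\infty+2As^{-\gamma}$. The calculation in (a) then applies with each $\Gamma_i$ larger by at most a factor $1/\delta$. ∎

Observations 1 and 2 show that neither term of (2) can be improved by a power of $s$ under these hypotheses.

## 7 Discussion and conclusions

We have shown that maximum likelihood controls small whole-sequence distinguishers at the rate at which it reduces the loss. For a power law with exponent $\gamma<1$, fixed $N$ and fixed distinguisher size, advantage $\alpha$ is reached at model size $O(\alpha^{-1/\gamma})$. Square-root bounds require size of order $\alpha^{-2/\gamma}$. By Observation 1, adversarial training cannot improve the exponent in the worst case. This supports the conclusion of [1] in the whole-sequence game, for which its reduction was not efficient.

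The results have limits. They concern near-minimizers over general networks, and they do not show that gradient descent finds such models. Size counts operations rather than shared parameters. The bounds are informative only when the remaining loss per window is small, and we have not optimized the constants. The upper bounds hold with or without lookup gates, but the lower bounds use them. We do not know whether the factor $(Nk)^\gamma$ in (2) can be removed.

## Broader Impact

This work is theoretical. It suggests that small detectors of generated text may lose their advantage faster than divergence bounds indicate, even when the generator is never trained against them. Observation 2 shows that detectors as large as the generator can retain a much greater advantage. Indistinguishability from data does not imply that the generated text is true or safe.

## A Proof of Lemma 1

Let $V(y)=\mathrm E_\mu[a\mid y]$ in the given context. Let $\hat V(y)$ be the average of $a$ over $K=\lceil k/\epsilon\rceil$ independent rollouts of $\mu$ from $y$. For each choice of seeds, define

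$$\mu'(v\mid y)=\frac{\mu(v\mid y)\,\hat V(yv)}{\sum_{v'}\mu(v'\mid y)\,\hat V(yv')}.$$

This uses $2K$ rollouts at each of the $N$ positions, and each depends only on earlier bits. So $\mu'$ is a model of size $O(Nku/\epsilon)$.

Fix the context and $y$. The denominator has mean $V(y)$ over the seeds. By Jensen's inequality, its expected logarithm is at most $\log V(y)$.

The estimate $\hat V(yv)$ lies in $[1/2,3/2]$, has mean $V(yv)$ and has variance at most $1/(4K)$. The second derivative of $\log$ is at least $-4$ on that interval, so

$$\mathrm E_{\rm seed}\log\hat V(yv)\ge\log V(yv)-\frac1{2K}.$$

Sum these bounds over the $k$ positions of a window $x$. The terms $\log V$ telescope, and $V(x)=a(x)$, giving

$$\mathrm E_{\rm seed}\log\mu'(x)\ge\log\mu(x)+\log a(x)-\log V(\emptyset)-\frac{k}{2K}.$$

Now average over the data. Jensen's inequality over contexts gives $\mathrm E[\log V(\emptyset)]\le\log\mathrm E_\mu[a]$. Therefore

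$$\mathrm E_{\rm seed}L(\mu')\le L(\mu)-\mathrm E_p[\log a]+\log\mathrm E_\mu[a]+\epsilon .$$

Some fixed choice of seeds does at least as well as this average. ∎
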